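# The Price of Tracking Only the Optimal Q-Function in Non-Stationary Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic non-stationary linear Markov Decision Processes (MDPs) in which the environment is charged only for the variation $\Delta^\star$ of its optimal action-value function. Rewards and transitions may otherwise change arbitrarily between episodes. We propose NESTED-TS, a variant of Thompson sampling that redraws its hypothesis during the episode. Its dynamic regret is at most
$$(dH\log K)^{O(H^{1/3})}\big(\sqrt K+(\Delta^\star)^{1/3}K^{2/3}\big),$$
where $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. The bound is subexponential in the horizon and does not depend on the number of states or actions. We also show that the exponent $1/3$ of the horizon is exact: already for $d=\exp(O(\log^2H))$, every algorithm pays a factor $\exp(\Omega(H^{1/3}))$ on both terms, up to the point where its regret is linear in $K$.

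## 1 Introduction

Guarantees for non-stationary reinforcement learning (RL) are usually stated in terms of how much the model moves. For linear MDPs, Touati and Vincent (2020) and Zhou et al. (2020) obtain dynamic regret $\mathrm{poly}(d,H)\Delta^{1/4}K^{3/4}$, where $\Delta$ is the cumulative change of rewards and transitions. Wei and Luo (2021) improve the rate to $\Delta^{1/3}K^{2/3}$. Such a budget charges for changes that are irrelevant to acting well. If the environment keeps shifting probability between successor states of equal value, then $\Delta$ grows linearly and all these bounds are vacuous. Yet the optimal action-value function $Q^\star$ never changes.

Touati and Vincent report a first, unsuccessful attempt at their analysis. They compared their estimator with a weighted average of the past parameters of $Q^\star$, before turning to a weighted average of the MDPs themselves. The bias of the first average depends only on the drift of those parameters. This suggests a question: *what is the minimax dynamic regret when only the drift of $Q^\star$ is bounded?*

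There are two obvious guesses. Every episode is a linear MDP, which suggests polynomial dependence on $d$ and $H$ (Jin et al., 2020). On the other hand, different episodes share nothing but a linear $Q^\star$, and that assumption alone requires $\exp(\Omega(\min\{d,H\}))$ episodes (Weisz et al., 2021; Wang et al., 2021).

We show that both guesses are wrong. The usual rates in $K$ and in the budget survive, and their price is a factor $\exp(\widetilde\Theta(H^{1/3}))$ when the dimension is quasi-polynomial in $H$. Our algorithm works on three nested time scales of $H^{1/3}$ units each, and our lower bound exhibits an obstruction on each scale.

## 2 Problem Statement

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a distribution $p$ on a finite set, $\langle p,f\rangle$ is the mean of $f$. The letters $c,C$ denote positive absolute constants.

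### 2.2 Non-Stationary Linear MDPs and Dynamic Regret

The agent knows a state space $\mathcal S$, a finite action set $\mathcal A$ and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. Episode $t\in[K]$ has $H$ steps and starts at $s_{t,1}$.

**Assumption 1.** For every $(t,h)$ there are $\theta_{t,h}\in\mathbb R^d$ and a vector $\mu_{t,h}$ of $d$ signed measures such that
$$r_{t,h}(s,a)=\phi(s,a)^\top\theta_{t,h}\in[0,1],\qquad P_{t,h}(\cdot\mid s,a)=\phi(s,a)^\top\mu_{t,h}(\cdot).$$
Both $\theta_{t,h}$ and the vector of total variations $|\mu_{t,h}|(\mathcal S)$ have norm at most $\sqrt d$.

The MDPs and initial states are unknown and fixed before the interaction. The agent may randomize and use everything it has observed, including earlier steps of the current episode. Let $Q^\star_{t,h}$ and $V^\star_{t,h}$ be the optimal value functions of episode $t$, and let $R_t$ be the agent's total reward in that episode. The dynamic regret is
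$$\mathrm{Regret}(K)=\sum_{t=1}^K\big(V^\star_{t,1}(s_{t,1})-\mathbb E R_t\big).$$
The Bellman equation gives $Q^\star_{t,h}=\phi^\top w^\star_{t,h}$ with $\|w^\star_{t,h}\|\le B:=2H\sqrt d$.

**Definition 1 (Value variation).**
$$\Delta^\star=\sum_{t=1}^{K-1}\max_{h\in[H]}\|Q^\star_{t+1,h}-Q^\star_{t,h}\|_\infty .$$

This is at most the path length of the parameters $w^\star_{t,h}$. By the Bellman equation it is also at most $\Delta_r+H\Delta_P$, where $\Delta_r$ and $\Delta_P$ are the usual reward and transition budgets, the latter measured in total variation.

## 3 The Proposed Algorithm

**Hypotheses.** Let $\mathcal W$ be the $H$-fold product of a $1/K$-net of the ball of radius $B$ in $\mathbb R^d$, so that $N:=|\mathcal W|\le(3BK)^{dH}$. For $w\in\mathcal W$ let $Q^w_h=\phi^\top w_h$, $V^w_h=\max_aQ^w_h$ and $V^w_{H+1}=0$. Let $\pi^w$ be the greedy policy. Along a trajectory, the temporal difference of $w$ is
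$$\delta_h(w)=Q^w_h(s_h,a_h)-r_h-V^w_{h+1}(s_{h+1}).$$

The algorithm keeps a distribution $p$ on $\mathcal W$ with $\min p\ge1/(KN)$. For $S\subseteq\mathcal W$, let $p_S$ be the conditional distribution and $\chi_S=\mathbf 1_S/p(S)$ its density. We write $Q^S_h$, $V^S_h$ and $\delta_h(S)$ for the $p_S$-averages of $Q^w_h$, $V^w_h$ and $\delta_h(w)$. Put $\imath=1+\log_2(KN)$.

**Cells.** For $U\subseteq\mathcal W$ define
$$\mathrm{osc}_h(s,a)=\max_{w,w'\in U}(Q^w_h-Q^{w'}_h)(s,a),$$
$$U^+_h(s,a)=\Big\{w\in U:\ (Q^w_h-Q^U_h)(s,a)\ge\frac{\mathrm{osc}_h(s,a)}{16\beta}-\frac1K\Big\}.$$

**Lemma 1 (Cells).** There is $\beta\in[1,CdH\log(2dHK)]$ such that, for every such $p$, the set $\mathcal W$ splits into at most $\imath$ cells $U$ satisfying $p_U(U^+_h(s,a))\ge1/(8\beta)$ for all $h,s,a$.

**Spanners.** Every finite subset of $\mathbb R^d$ has a *barycentric spanner*: at most $d$ of its elements that express all the others with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008). Given $U$, fix a set of actions $\mathcal B_h(s)\subseteq\{\pi^w_h(s):w\in U\}$ whose features form a barycentric spanner of the features of these greedy actions.

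For $a_h\in\mathcal B_h(s_h)$ and $w\in U$, let $c_h(w)$ be $|\mathcal B_h(s_h)|$ times the coefficient of $a_h$ in the expansion of $\phi(s_h,\pi^w_h(s_h))$. If $a_h$ is uniform on $\mathcal B_h(s_h)$, then
$$|c_h(w)|\le d,\qquad \mathbb E_{a_h}[c_h(w)\phi(s_h,a_h)]=\phi(s_h,\pi^w_h(s_h)).\tag{1}$$

**Schedule.** Let $k=\lceil H^{1/3}\rceil$. Cut the episode into *rounds*, each made of one single step followed by $k$ *blocks* of $k$ steps, and stop at step $H$. There are at most $k$ rounds. Given a bound $\Delta\le K$ on $\Delta^\star$, set
$$G=48\beta d,\qquad \epsilon=k^{-2}G^{-2k},\qquad \eta=\max\{K^{-1/2},(\Delta/K)^{1/3}\}.$$

> **Algorithm 1: Nested Thompson Sampling (NESTED-TS)**
>
> Start with $p$ uniform. In each episode:
>
> 1. Split $\mathcal W$ as in Lemma 1 and draw a cell $U$ with probability $p(U)$. Set $S\leftarrow U$ and $\omega\leftarrow1$.
> 2. Probe at every single step. Independently for each block, with probability $\epsilon$ probe at all of its steps, and otherwise follow it.
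>    - **Probe at step $h$.** Play $a_h$ uniformly from $\mathcal B_h(s_h)$. Set $S\leftarrow U^+_h(s_h,a_h)$ and $\omega\leftarrow G\omega$.
>    - **Follow a block.** Draw $v\sim p_S$ and play $\pi^v$ throughout the block. At the state $s_{h'}$ reached after the block, set $S\leftarrow\{w\in U:V^w_{h'}(s_{h'})\ge V^v_{h'}(s_{h'})\}$.
> 3. Compute the loss $\ell$ in (3). With $\eta'=\eta/(4BH)$, update
> $$p\leftarrow\Big(1-\frac1K\Big)\frac{p\,e^{-\eta'\ell}}{\langle p,e^{-\eta'\ell}\rangle}+\frac1{KN}.$$

To define the loss, let $(S,\omega)$ be the values in force during step $h$, after the update if $h$ is a probe. If $h$ lies in a block starting at $h^\circ$, let $(S^\circ,\omega^\circ)$ be the values on entering that block. Define
$$y_h=-(\omega-1)\chi_U+\mathbf 1\{h\text{ is a probe}\}\,\omega\chi_S+\mathbf 1\{h\text{ is in a probed block}\}\,\frac{1-\epsilon}{\epsilon}\,\omega^\circ\chi_{S^\circ}\prod_{j=h^\circ}^hc_j,\tag{2}$$
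$$\ell(w)=-V^w_1(s_1)+\sum_{h=1}^Hy_h(w)\,\mathbf 1\{|y_h(w)|\le1/\eta\}\,\delta_h(w).\tag{3}$$

The weight $y_h$ is known before $s_{h+1}$ is drawn. The sum in (3) therefore has mean zero whenever $Q^w=Q^\star_t$, whatever the current transition kernel is.

**Computational complexity.** The algorithm enumerates $\mathcal W$, so its running time is exponential in $dH$. Our results concern statistical efficiency.

## 4 Theoretical Guarantees

**Theorem 1 (Regret bound).** Under Assumption 1, if $K\ge8$ and $\Delta^\star\le\Delta\le K$, then NESTED-TS satisfies
$$\mathrm{Regret}(K)\le(dH\log K)^{CH^{1/3}}\big(\sqrt K+\Delta^{1/3}K^{2/3}\big).$$

**Theorem 2 (Lower bound).** Let $d,H\ge C$ and $\bar m=\min\{H^{1/3},\exp(c\sqrt{\log d})\}$. There is a $d$-dimensional feature map on finite spaces with the following property. For every $K\ge1$, $\Delta\ge0$ and every algorithm, some sequence of MDPs satisfies Assumption 1, has $\Delta^\star\le\Delta$, and gives
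$$\mathrm{Regret}(K)\ge c\min\Big\{K,\ e^{c\bar m}\big(\sqrt K+\Delta^{1/3}K^{2/3}\big)\Big\}.$$
The initial state and the rewards are known and the same in all episodes.

We have $\bar m=H^{1/3}$ once $\log d\ge C\log^2H$, so the two theorems determine the exponent.

**Corollary 1.** Suppose that $H\ge C$, $K\ge 8$, $\Delta\le K$ and $\log d\ge C\log^2H$, and that $\log d$ and $\log\log K$ are polylogarithmic in $H$. For the worst feature map, the minimax regret under $\Delta^\star\le\Delta$ lies between
$$c\min\{K,\ \Gamma_-(\sqrt K+\Delta^{1/3}K^{2/3})\}\quad\text{and}\quad\min\{HK,\ \Gamma_+(\sqrt K+\Delta^{1/3}K^{2/3})\},$$
where $\log\Gamma_-$ and $\log\Gamma_+$ both equal $H^{1/3}$ up to factors polylogarithmic in $H$.

| Each episode | What is controlled across episodes | Cost |
|---|---|---|
| Linear MDP | Drift of the model | $\mathrm{poly}(d,H)$ (Wei and Luo, 2021) |
| Linear MDP | Drift of $Q^\star$ | $\exp(\widetilde\Theta(H^{1/3}))$ (Corollary 1) |
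| Only $Q^\star$ is linear | No change at all | $\exp(\Omega(\min\{d,H\}))$ (Wang et al., 2021) |

*Table 1: The first two rows give the factor in front of the regret rate. The last row gives the number of episodes needed to learn.*

## 5 Technical Highlights

**Upper bound.** The loss (3) is close to $-V^\star_{t,1}$ in expectation at the true hypothesis. We show that its $p$-average is at least minus the agent's return, up to small errors. Regret then reduces to prediction with experts, and the cost is the second moment of the weights $y_h$. It has three sources.

1. Evaluating every hypothesis along its own policy for $k_1$ steps costs $d^{O(k_1)}$.
2. To start a new evaluation, we replace the followed hypothesis by a fresh one that is at least as optimistic at the current state. No value is lost, but the set $S$ shrinks. The next lemma shows that $k_2$ such redraws cost only $(d\imath)^{k_2}$, however long the blocks are.
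3. To make $S$ large again, we use the linearity of $Q^w$ in $w$ (Lemma 1). This loses a polynomial fraction of the optimism, which we offset by increasing $\omega$. It is needed $H/(k_1k_2)$ times.

**Lemma 2 (Shrinkage).** If a followed block turns $S$ into $S'$, then, conditionally on the past, $\mathbb E[1/p(S')]\le d\imath/p(S)$.

The total exponent is $k_1+k_2+H/(k_1k_2)$, which is smallest at $k_1=k_2=H^{1/3}$.

**Lower bound.** At each step the agent names a guess for a secret $w\in\{0,1\}^m$. A hidden hash forbids keeping the same guess for more than $m$ steps. Each change of guess earns a *mark* with constant probability, although any fixed hypothesis is rarely marked. After $m$ marks, the chance of continuing can be reduced by a constant factor without violating the Bellman equation of a typical hypothesis. After $O(m)$ such reductions, hence $O(m^3)$ steps, the game has ended with overwhelming probability and has revealed almost nothing about $w$.

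## 6 Related Work

**Non-stationary RL.** The bounds of Touati and Vincent (2020), Zhou et al. (2020) and Wei and Luo (2021) use the variation of the model. So do the extensions of Feng et al. (2023) to general function classes and of Wang, Zhao and Zhou (2026) to mixture MDPs. With unrestricted changes of the transitions, even static regret can be exponential in the horizon (Tian et al., 2021; Wang, Ji, Shi and Zou, 2026).

The closest formulation to ours is that of Liu et al. (2025); see also Chen and Rakhlin (2025). Their environments may switch among models with a common optimal value function, which corresponds to $\Delta^\star=0$. Liu et al. bound regret by a decision-estimation coefficient and show that it is polynomial when both $Q^\star$ and $V^\star$ are linear in known features. In a linear MDP, $V^\star$ need not be linear.

**RL without completeness.** Mhammedi et al. (2024) show that realizability of $Q^\star$ and coverability suffice when the agent can reset to visited states. Our agent sees each MDP only once. Li (2026) finds an intermediate rate $\exp(\Theta(\sqrt H))$ in a different problem, stationary policy learning with $\mu$-resets.

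**Borrowed tools.** The optimistic term in (3) comes from Zhang (2022), the redraw from a superlevel set from nested sampling (Skilling, 2006), and the update from Herbster and Warmuth (1998). Lemma 1 adapts the outlier removal of Dunagan and Vempala (2004). Our hard instance takes from Weisz et al. (2021) and Wang et al. (2021) the use of one action per hypothesis in a process that dies out. It masks state labels in the manner of Tian et al. (2021), and handles drift by the batching argument of Besbes et al. (2014).

## 7 Conclusion

The drift of $Q^\star$ is a sufficient variation budget for linear MDPs. It gives the same rates in $K$ and $\Delta$ as the drift of the model, at a price that is exponential in the cube root of the horizon.

**Limitations.** NESTED-TS is computationally inefficient, needs a bound on $\Delta^\star$, and is analysed in expectation. Our bounds match only up to logarithmic factors in the exponent. The matching instance has quasi-polynomial dimension and $\exp(\Theta(H^{1/3}))$ actions. For $d=\mathrm{poly}(H)$, Theorem 2 is superpolynomial but does not match Theorem 1.

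## A Regret Analysis of NESTED-TS

In Sections A.1–A.4 we fix one episode and condition on the earlier ones, so $p$ and the MDP are fixed.

### A.1 Cells: Proof of Lemma 1

Let $x_w=(1,w_1,\dots,w_H)\in\mathbb R^D$ with $D=dH+1$. Then $\|x_w\|^2\le X^2:=1+HB^2$. Set
$$\lambda=\big(16DXK^2(1+B^2)\big)^{-2},\qquad\beta=2D\log(1+X^2/\lambda).$$
Since $\log(1+x)\le\sqrt x$, we have $\beta\lambda(1+B^2)\le1/(8K^2)$.

**Construction.** Let $p'$ be $p$ conditioned on the hypotheses not yet assigned to a cell, and start with $U$ equal to this set. Write $\Sigma_U=\lambda I+\sum_{w\in U}p'(w)x_wx_w^\top$. While some $w\in U$ has $x_w^\top\Sigma_U^{-1}x_w>\beta$, delete it from $U$.

A deletion multiplies $\det\Sigma_U$ by $1-p'(w)x_w^\top\Sigma_U^{-1}x_w\le e^{-\beta p'(w)}$. The determinant stays in $[\lambda^D,(\lambda+X^2)^D]$, so the deleted $p'$-mass is at most $1/2$. Declare the remaining $U$ a cell and repeat. Since $\min p\ge1/(KN)$, this creates at most $\imath$ cells.

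**Mass of $U^+$.** Fix a cell and $(h,s,a)$. Let $g(w)=(Q^w_h-Q^U_h)(s,a)$ and $M=\max_U|g|$, so that $\mathrm{osc}_h(s,a)\le2M$. If $M<1/(2K)$, the threshold defining $U^+_h(s,a)$ is below $-M$, and $U^+_h(s,a)=U$.

Otherwise write $g(w)=b^\top x_w$ with $\|b\|^2\le1+B^2$. By Cauchy–Schwarz, and because $p'\le p_U$ on $U$,
$$M^2\le\beta\, b^\top\Sigma_Ub\le\frac1{8K^2}+\beta\langle p_U,g^2\rangle\le\frac{M^2}2+\beta M\langle p_U,|g|\rangle .$$
As $g$ is centred, its positive part has mean at least $M/(4\beta)$. Since $g\le M$, it follows that $p_U(g\ge M/(8\beta))\ge1/(8\beta)$. This event is contained in $U^+_h(s,a)$. ∎

### A.2 Shrinkage: Proof of Lemma 2

Let $\nu_v$ be the law of $s_{h'}$ when $\pi^v$ is played from the first state of the block. By Assumption 1,
$$\nu_v=\mathbb E^{\pi^v}[\phi(s_{h'-1},a_{h'-1})]^\top\mu_{h'-1}.$$
Take a barycentric spanner of these expected features over $v\in S$, and let $\nu$ be the sum of the corresponding laws. Then $\nu_v\le\nu$ for all $v\in S$, and $\nu(\mathcal S)\le d$. Hence
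$$\mathbb E\frac1{p(S')}\le\frac1{p(S)}\int\sum_{v\in U}\frac{p(v)}{p\{w\in U:V^w_{h'}(s)\ge V^v_{h'}(s)\}}\,\nu(ds).$$
For fixed $s$, sort $U$ by decreasing value and let $F_1\le F_2\le\cdots$ be the cumulative masses. The sum is at most
$$1+\sum_{i\ge2}\frac{F_i-F_{i-1}}{F_i}\le1+\log\frac1{F_1}\le\imath.\qquad∎$$

### A.3 Error Decomposition

Let $R$ be the return of the episode and $\bar\omega$ the final value of $\omega$.

**Lemma 3 (Key lemma).**
$$\langle p,V^{\cdot}_1(s_1)\rangle\le\mathbb E\Big[R+\sum_{h=1}^H\langle p,y_h\delta_h\rangle+\frac{H\bar\omega}K\Big].$$

*Proof.* At the start of a probe or of a block, at step $h$, define
$$\Phi_h=\omega V^S_h(s_h)-(\omega-1)V^U_h(s_h).$$
Then $\mathbb E\Phi_1=\langle p,V^\cdot_1(s_1)\rangle$ and $\Phi_{H+1}=0$.

**Probes.** Write $s=s_h$ and $o=\max_{w\in U}\mathrm{osc}_h(s,\pi^w_h(s))$. For $w,u\in U$ and $a=\pi^u_h(s)$,
$$V^w_h(s)\le V^u_h(s)+o\le Q^w_h(s,a)+2o .$$
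Thus $\Phi_h\le V^U_h(s)+\omega o$, and $V^U_h(s)\le Q^U_h(s,a)+2o$ for every $a\in\mathcal B_h(s)$. The oscillation is a seminorm of $\phi(s,a)$, so the spanner property gives $\mathbb E_{a_h}\mathrm{osc}_h(s,a_h)\ge o/d$.

Let $S'=U_h^+(s,a_h)$ and $\omega'=G\omega$. By the definition of $U^+$ and the choice $G=48\beta d$,
$$\mathbb E_{a_h}\big[\omega'Q^{S'}_h-(\omega'-1)Q^U_h\big](s,a_h)\ge V^U_h(s)-2o+3\omega o-\frac{\omega'}K\ge\Phi_h-\frac{\omega'}K .$$
Substituting the definition of $\delta_h$ yields
$$\Phi_h\le\mathbb E\big[r_h+\omega'\delta_h(S')-(\omega'-1)\delta_h(U)+\Phi_{h+1}\big]+\omega'/K.\tag{4}$$

**Followed blocks.** At each step of the block, $V^v_h(s_h)=Q^v_h(s_h,a_h)$ and $V^U_h(s_h)\ge Q^U_h(s_h,a_h)$. At its end, $V^{S'}_{h'}(s_{h'})\ge V^v_{h'}(s_{h'})$. Telescoping gives
$$\Phi_{h^\circ}\le\mathbb E\Big[\sum_{h=h^\circ}^{h'-1}\big(r_h-(\omega^\circ-1)\delta_h(U)\big)+\Phi_{h'}\Big]+Y,\tag{5}$$
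$$Y:=\omega^\circ\sum_vp_{S^\circ}(v)\,\mathbb E^{\pi^v}\Big[\sum_{h=h^\circ}^{h'-1}\delta_h(v)\,\Big|\,s_{h^\circ}\Big].$$

**Estimating $Y$.** Given $(s_h,a_h)$, the mean of $\delta_h(w)$ is linear in $\phi(s_h,a_h)$. So is the mean of any bounded function of $s_{h+1}$. Applying (1) backwards from $h$ to $h^\circ$ shows that, in a probed block and for $w\in U$,
$$\mathbb E\Big[\delta_h(w)\prod_{j=h^\circ}^hc_j(w)\,\Big|\,s_{h^\circ}\Big]=\mathbb E^{\pi^w}[\delta_h(w)\mid s_{h^\circ}].$$
Given the history before a block, the last term of (2) therefore contributes $\epsilon\cdot\frac{1-\epsilon}\epsilon Y=(1-\epsilon)Y$ in expectation. This equals the contribution of $Y$ in (5), since the block is followed with probability $1-\epsilon$. The other temporal differences in (4) and (5) are exactly those weighted by the first two terms of (2). Summing over the episode proves the lemma. ∎

### A.4 Moments of the Weights

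**Lemma 4.** Let $\Gamma=140\,\imath\beta\,\epsilon^{-2}(Gd)^{2k}(d\imath)^k$. For every $h$ and $w$, each of $\mathbb E\bar\omega$, $\mathbb E|y_h(w)|$ and $\mathbb E\langle p,y_h^2\rangle$ is at most $\Gamma$.

*Proof.* The value $\bar\omega$ depends only on the coins that decide which blocks are probed. There are at most $k$ single steps and $k^2$ blocks, so
$$\mathbb E\bar\omega^2\le G^{2k}(1+\epsilon G^{2k})^{k^2}\le eG^{2k}.$$
Condition on $U$ and on all the coins. After any probe, $p(U)/p(S)\le8\beta$ by Lemma 1. At most $k$ followed blocks separate the start of a block from the last probe. Lemma 2 then bounds the conditional mean of $p(U)/p(S^\circ)$ by $8\beta(d\imath)^k$.

Put $Z_h=3\bar\omega^2\epsilon^{-2}d^{2k}\big(9\beta+p(U)/p(S^\circ)\big)$, omitting the last term at single steps. The preceding bounds give $\mathbb E[Z_h\mid U]\le\Gamma/\imath$. By (1) and (2),
$$|y_h(w)|\le Z_h\chi_U(w),\qquad\langle p,y_h^2\rangle\le Z_h/p(U).$$
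Finally, $\mathbb E\chi_U(w)=1$, and $\mathbb E[1/p(U)]$ is the number of cells, which is at most $\imath$. ∎

### A.5 Final Regret Analysis: Proof of Theorem 1

Split $[K]$ greedily into intervals, starting a new one when $Q^\star_t$ differs by more than $\eta$ from its value at the start of the current interval. There are at most $1+\Delta/\eta$ intervals. On each of them, one hypothesis $u\in\mathcal W$ satisfies $\|Q^u_h-Q^\star_{t,h}\|_\infty\le\eta+1/K\le2\eta$ for all $t$ and $h$.

By the Bellman equation of episode $t$, the conditional mean of $\delta_h(u)$ is at most $4\eta$ in absolute value. The truncated weight in (3) is known before the transition, so Lemma 4 gives
$$\mathbb E\ell_t(u)\le-V^\star_{t,1}(s_{t,1})+2\eta+4H\Gamma\eta .$$
We have $|\delta_h|\le3B$, and truncation changes $y_h$ by at most $\eta y_h^2$. Lemmas 3 and 4 give
$$\mathbb E\langle p_t,\ell_t\rangle\ge-\mathbb ER_t-H\Gamma/K-3BH\Gamma\eta,\qquad\mathbb E\langle p_t,\ell_t^2\rangle\le20B^2H^2\Gamma .$$
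Consequently,
$$V^\star_{t,1}(s_{t,1})-\mathbb ER_t\le\mathbb E[\langle p_t,\ell_t\rangle-\ell_t(u)]+10BH\Gamma\eta.\tag{6}$$

Truncation ensures $|\eta'\ell_t|\le1$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$, the update gives
$$\log\frac{p_{t+1}(u)}{p_t(u)}\ge-\frac2K+\eta'\big(\langle p_t,\ell_t\rangle-\ell_t(u)\big)-\eta'^2\langle p_t,\ell_t^2\rangle .$$
Over an interval, the left side sums to at most $\log(KN)$. Combining this with (6) and summing over the intervals,
$$\mathrm{Regret}(K)\le\frac{8BH\imath}{\eta}\Big(1+\frac\Delta\eta\Big)+15BH\Gamma\eta K\le23BH\Gamma\big(\sqrt K+\Delta^{1/3}K^{2/3}\big).$$
The quantities $B,\beta,\imath,G$ are at most polynomial in $dH\log K$, so $23BH\Gamma\le(dH\log K)^{Ck}$. ∎

## B Proof of the Lower Bound

The notation of this appendix is independent of Appendix A. We first build a game driven by a hidden seed, in which the Bellman equations of most hypotheses hold on average over the seed. We then turn it into linear MDPs in which the equations of one hypothesis hold exactly for every seed.

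### B.1 The Game

Fix a large integer $m$ and put
$$T=10m^2,\qquad L=4mT,\qquad r=\lceil32\log(4T)\rceil .$$
Let $n\in[100L,200L]$ be prime and $W=\{0,1\}^m$. We write $w[i]$ for the bits of $w$, and $w(j)=\sum_iw[i]j^{i-1}$ for $j\in\mathbb F_n$. Let $\rho(v,w)$ be the fraction of $j\in\mathbb F_n$ with $v(j)=w(j)$. For $v\ne w$ we have $\rho(v,w)\le m/n\le1/100$.

**Seed.** The seed $z$ consists of the following independent uniform variables, for each $h\in[L]$:

- a key $x_h\in\mathbb F_n$ and a pad $o_h\in\mathbb F_n$;
- $\zeta_h=(J_{h,l},J'_{h,l},\alpha_{h,l})_{l\in[r]}$, where $J_{h,l},J'_{h,l}\in\mathbb F_n$ and $\alpha_{h,l}:\mathbb F_n\to\{0,1\}$.

The *mark* of $w$ at step $h$ is
$$\xi_h(w)=\mathbf 1\Big\{\sum_{l=1}^r\alpha_{h,l}\big(w(J_{h,l})\big)\ge\frac{5r}8\Big\}.$$

**States.** There is an absorbing dead state $\dagger$. A live state consists of:

- a layer $h\in[L]$ and a candidate set $\mathcal C\subseteq W$;
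- hint positions $I\in\mathbb F_n^r$, absent if $h=1$;
- a window start $\tau\in[h]$, a counter $\sigma\in\{0,\dots,m\}$ and a register $u\in\mathbb F_n$;
- a score $\Xi:W\to\mathbb N$, which is a sum of fewer than $L$ Boolean functions, each depending on $r$ evaluations of $w$.

The initial state has $h=\tau=1$, $\mathcal C=W$, $\sigma=0$, $u=0$ and $\Xi=0$.

A state with $\sigma=m$ is a *reset state*. There we put $(\tau^\circ,\sigma^\circ,\Xi^\circ)=(h,0,0)$, and elsewhere $(\tau^\circ,\sigma^\circ,\Xi^\circ)=(\tau,\sigma,\Xi)$. Define
$$\psi_s(w)=1+\frac{\Xi(w)-\sigma}{2m},\qquad\psi^\circ_s(w)=1+\frac{\Xi^\circ(w)-\sigma^\circ}{2m}.$$
Both take values in $[1/2,L]$.

**Actions.** The action set is $W\cup\{\bot\}$. An action $v$ is *legal* at a live state if $v\in\mathcal C$ and $\Xi(v)\le m/2$. Nothing is legal at $\dagger$.

Let $\lambda_h=1-1/n$ if $m$ divides $h$, and $\lambda_h=1$ otherwise. Set $A_1=1$ and $A_{h+1}=(A_h+2/L)/\lambda_h$. Then $1\le A_h\le3(1-1/n)^{-L}\le4$ for $h\le L+1$. For a legal $v$ define
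$$p(s,v)=\frac{A_h\psi_s(v)+1/L}{(A_h+2/L)\,\psi^\circ_s(v)}.$$
Away from reset states, $p\le1$ because $\psi_s=\psi_s^\circ\ge1/2$. At a reset state, $\psi_s(v)\le3/4$ and $\psi^\circ_s=1$, so $p\le3/4$.

**Transitions $P^z$.** Illegal actions, and all actions in layer $L$, lead to $\dagger$. A legal $v$ in layer $h<L$ leads to $\dagger$ with probability $1-p(s,v)$. Otherwise it *survives* and leads to the following state of layer $h+1$.

1. The window start is $\tau^\circ$, the counter is $\sigma^\circ+\xi_h(v)$, and the score is $\sum_{j=\tau^\circ}^h\xi_j$.
2. The hint $I'_l$ is $J_{h+1,l}$ if $\alpha_{h+1,l}(v(J_{h+1,l}))=1$, and $J'_{h+1,l}$ otherwise.
3. Let $i\in[m]$ satisfy $i\equiv h\pmod m$, and put $g=x_hv[i]+\mathbf 1\{i>1\}(u-o_{h-1})$. The register is $g+o_h$.
4. The candidates are the $w\in W$ that agree with $v$ at all positions $J_{h,l}$ and $I'_l$. If $i=m$, those with $\sum_{j=1}^mx_{h-m+j}w[j]=g$ are removed.

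Write $v_h$ for the move at step $h$ of a trajectory. When $m$ divides $h$, we have $g=\sum_jx_{h-m+j}y_h[j]$, where $y_h[j]=v_{h-m+j}[j]$ is the word *typed* during the last $m$ steps. In particular, $y_h$ is never among the new candidates.

**Proxy values.** For a state in layer $h\ge2$ put
$$\kappa_s(v,w)=\rho(v,w)^r\prod_{l=1}^r\frac{\mathbf 1\{w(I_l)=v(I_l)\}+\rho(v,w)}2,$$
and put $\kappa_s=\rho^{2r}$ in layer 1. For legal $v$ define
$$\widetilde Q^w(s,v)=-1/L+p(s,v)(A_h+2/L)\,\psi^\circ_s(w)\,\kappa_s(v,w).\tag{7}$$
For illegal actions let $\widetilde Q^w=0$. Let $\widetilde V^w=\max_a\widetilde Q^w$.

If $v=w$, then (7) equals $A_h\psi_s(w)\in[1/2,5]$. If $v\ne w$, it lies between $-1/L$ and $-1/L+4L\cdot100^{-r}\le0$. Since $\bot$ is always illegal,
$$\widetilde V^w(s)=A_h\psi_s(w)\,\mathbf 1\{w\text{ is legal at }s\}.\tag{8}$$
Finally, let $f(s,a)=\mathbf 1\{a\text{ is legal at }s\}/L$ and define the residual
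$$e^{z,w}=\widetilde Q^w+f-P^z\widetilde V^w,\qquad|e^{z,w}|\le6 .$$

### B.2 The Average Residual Is Small

Fix a deterministic history-dependent policy and draw $z$ at random. Let $\mathcal F_h$ be the history up to and including the action at step $h$. Realize survival through independent uniform variables.

The pads make the registers independent and uniform, also conditionally on the keys, the $\zeta_j$ and the survival variables. We may therefore regard the registers as fresh noise. The keys of a group of $m$ steps then first affect the history through the candidate set formed after the group's last move. So when $m$ divides $h$, the keys $x_{h-m+1},\dots,x_h$ are uniform given $\mathcal F_h$ and all the $\zeta_j$.

**Lemma 5 (Hints).** Condition on $\mathcal F_h$ and $\zeta_1,\dots,\zeta_{h-1}$, and suppose that $v_h$ is legal.

(a) If $h<L$, a given $w$ agrees with $v_h$ at all $J_{h,l}$ and at all new hint positions with probability $\kappa_{s_h}(v_h,w)$.

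(b) If $h\ge2$ and $v_h\ne v_{h-1}$, then $\xi_h(v_h)=1$ with probability at least $1/2$.

*Proof.* For $h\ge2$, the conditioning involves $\zeta_h$ only through the current hints $I$. The bit $b_l=\alpha_{h,l}(v_{h-1}(J_{h,l}))$ is fair and independent of $(J_{h,l},J'_{h,l})$. Hence $I_l$ is uniform and independent of $b_l$. Given $I$, independently for each $l$:

- with probability $1/2$, $b_l=1$ and $J_{h,l}=I_l$;
- with probability $1/2$, $b_l=0$ and $J_{h,l}$ is uniform.

In both cases the other values of $\alpha_{h,l}$ remain independent fair bits. For $h=1$, the positions $J_{1,l}$ are simply uniform. The new hints use the fresh variable $\zeta_{h+1}$, so by the same argument they are independent and uniform. This proves (a).

For (b), legality gives $v_h(I_l)=v_{h-1}(I_l)$. Thus the bits $\alpha_{h,l}(v_h(J_{h,l}))$ are independent with mean
$$\tfrac12+\tfrac14\big(1-\rho(v_h,v_{h-1})\big)\ge\tfrac58+0.12 .$$
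Hoeffding's inequality and $r\ge100$ finish the proof. ∎

**Lemma 6 (Scores and survival).** For every $w$ and $h$, the probability that $s_h$ is live with $\Xi(w)>m/2$ is at most $(L+1)2^{-m}$. The probability that $s_L$ is live is also at most $(L+1)2^{-m}$.

*Proof.* Call a legal move $v_h$ a *switch* if $v_h\ne v_{h-1}$, and *marked* if $\xi_h(v_h)=1$.

If the moves at steps $bm+2,\dots,bm+m+1$ are legal, where $b\ge0$ is an integer, then one of them is a switch. Otherwise the last move would equal the typed word, which was removed. Hence any $T$ consecutive legal moves contain at least $8m$ switches.

Fix a starting step. By Lemma 5(b), the probability that $8m$ further switches occur and fewer than $m$ of them are marked is at most $\mathbb P(\mathrm{Bin}(8m,1/2)<m)\le2^{-m}$. So outside an event $\mathcal E$ of probability at most $L2^{-m}$, any $T$ consecutive legal moves contain $m$ marked ones.

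Off $\mathcal E$, every live state on the trajectory has $h-\tau\le T$. Indeed, the number of marked moves at steps $\tau,\dots,h-2$ is the value of $\sigma^\circ$ at step $h-1$, which is less than $m$.

For fixed $w$, the marks $\xi_j(w)$ are independent. By Hoeffding's inequality their means are at most $e^{-r/32}\le1/(4T)$. The $T$ marks preceding step $h$ therefore sum to more than $m/2$ with probability at most
$$\binom T{\lceil m/2\rceil}(4T)^{-\lceil m/2\rceil}\le2^{-m}.$$
This proves the first claim.

Off $\mathcal E$, reaching layer $L=4mT$ requires surviving at least $3m$ reset states. This has probability at most $(3/4)^{3m}\le2^{-m}$, which proves the second claim. ∎

**Lemma 7 (Average residual).** Let $\bar e^w_h=\mathbb E[e^{z,w}(s_h,a_h)\mid\mathcal F_h]$. Then
$$2^{-m}\sum_{w\in W}\sum_{h=1}^L\mathbb E|\bar e^w_h|\le\delta:=5L^32^{-m}.$$

*Proof.* Illegal actions have zero residual. Consider a legal move at $h<L$. Let $Y=A_{h+1}\psi_{s_{h+1}}(w)$ if $s_{h+1}$ is live and $w$ is one of its candidates, and $Y=0$ otherwise.

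A candidate $w$ agrees with $v_h$ at the positions $J_{h,l}$. So $\xi_h(w)=\xi_h(v_h)$, and therefore $\psi_{s_{h+1}}(w)=\psi^\circ_{s_h}(w)$. If $m$ divides $h$ and $w\ne y_h$, the hash removes $w$ with probability $1/n$, independently of the $\zeta_j$. By Lemma 5(a) and (7),
$$\mathbb E[Y\mid\mathcal F_h]=p(s_h,v_h)\,\lambda_hA_{h+1}\,\psi^\circ_{s_h}(w)\,\kappa_{s_h}(v_h,w)=(\widetilde Q^w+f)(s_h,v_h),$$
unless $m$ divides $h$ and $w=y_h$. This exception concerns at most one $w$ per step, and contributes at most $6L2^{-m}$ in total.

By (8), $Y$ differs from $\widetilde V^w(s_{h+1})$ only if the score of $w$ at $s_{h+1}$ exceeds $m/2$, and then by at most $4L$. By Lemma 6 this contributes at most $4L^2(L+1)2^{-m}$. Step $L$ contributes at most $6(L+1)2^{-m}$, again by Lemma 6. The three contributions sum to at most $\delta$. ∎

### B.3 From the Game to Linear MDPs

Let $H\ge2L$ and $\epsilon\in(0,1]$. Put $\gamma_h=(1-1/L)^{L-h}/24$. Add two absorbing states, *win* and *lose*. The reward is 1 in *win* at steps $L<h\le2L$, and 0 otherwise.

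The MDP $M^{z,w}$ behaves as follows at a game state $s$, live or dead. At a step $h\le L$ it follows $P^z$ with probability $1-1/L$, and otherwise it *stops*. On stopping it moves to *win* with probability
$$\tfrac12+\epsilon\gamma_h\big(\widetilde Q^w-\mathbf 1\{h<L\}P^z\widetilde V^w\big)(s,a)\in\big[\tfrac14,\tfrac34\big],\tag{9}$$
and otherwise to *lose*. At steps $h>L$, game states lead to *lose*.

Since $\gamma_h=(1-1/L)\gamma_{h+1}$, the term $P^z\widetilde V^w$ cancels in the Bellman equation. Backward induction gives, at every game state and for every action,
$$Q^\star_h=b_h+\epsilon\gamma_h\widetilde Q^w\qquad(h\le L),\tag{10}$$
where $b_{L+1}=0$ and $b_h=\frac12+(1-1/L)b_{h+1}$. All other values of $Q^\star$ are independent of $z$ and $w$. We conclude:

- $Q^\star$ does not depend on $z$;
- changing $w$ changes $Q^\star$ by at most $\epsilon/4$;
- any first action other than $w$ loses at least $\epsilon\gamma_1\ge\epsilon/66$.

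**Lemma 8 (Linearity).** If $\log d\ge C\log^2m$, there is one $d$-dimensional feature map for which all the $M^{z,w}$ satisfy Assumption 1.

*Proof.* Call $(h,\tau^\circ,\sigma^\circ,u,v[i])$ the *label* of a legal pair $(s,v)$, with $i$ as in the transition rule. For $\mathbf j\in\mathbb F_n^{3r}$, let $v(\mathbf j)$ be the vector of evaluations. We use three groups of features.

1. The indicators of the game states, of *win* and of *lose*.
2. For each label $b$ and $\mathbf j,\mathbf c\in\mathbb F_n^{3r}$, the feature $p(s,v)\mathbf 1\{\text{the label is }b,\ v(\mathbf j)=\mathbf c\}$. It is zero on illegal pairs.
3. The coefficients of $w\mapsto\widetilde Q^w(s,a)$ in an expansion over the functions $\mathbf 1\{w(\mathbf j)=\mathbf c\}$.

Groups 2 and 3 vanish at *win* and *lose*. The expansion in group 3 exists with coefficients at most $5L$ in absolute value. Indeed, $\kappa_s(v,\cdot)$ is an average of indicators of $2r$ evaluations, and $\psi^\circ_s$ is a constant plus fewer than $L$ functions of $r$ evaluations, all bounded by 1.

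Given $z$, the state reached on survival is determined by the label and by the values of $v$ at the $3r$ positions $J_{h,l},J_{h+1,l},J'_{h+1,l}$. Thus $P^z$ and $P^z\widetilde V^w$ are linear in groups 1 and 2. By (9), the kernels of $M^{z,w}$ are linear in the three groups, with coordinate measures of total variation at most 3. The rewards are linear in group 1.

The number of features is $D=O(L^2m\,n^{6r+1})=\exp(O(\log^2m))$. Divide the features by $5L\sqrt D$ and multiply the parameters by the same factor. The features then have norm at most 1, and the parameters at most $15LD$. Pad with zeros to any dimension $d\ge(15LD)^2$. ∎

### B.4 Proof of Theorem 2

Take the largest $m$ such that $2L=80m^3\le H$ and Lemma 8 applies. For suitable constants in the theorem, $m$ is large, $m\ge c\bar m$, and $\Lambda:=1/(8\delta)$ satisfies $\Lambda^{1/3}\ge e^{c\bar m}$.

**One secret.** Let $\mathbb P_w$ be the law of the interaction when each episode uses $M^{z,w}$ with a fresh seed. Define $\mathbb P_0$ in the same way, with (9) replaced by $\frac12-\epsilon\gamma_hf(s,a)$. The law $\mathbb P_0$ does not involve $w$.

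Fix the agent's randomness and the earlier episodes, which determines a policy for the current one. The stopping time is independent of the game, and the history up to stopping has the same law under $\mathbb P_0$ and $\mathbb P_w$. After stopping, the agent observes only whether it won. Given the history and a stop at step $h$, the two winning probabilities lie in $[1/4,3/4]$ and differ by $\epsilon\gamma_h\bar e^w_h$. This includes $h=L$, where $P^z\widetilde V^w=0$ along the trajectory. Their Kullback–Leibler divergence is at most
$$\tfrac{16}3(\epsilon\gamma_h\bar e_h^w)^2\le\epsilon^2|\bar e^w_h|.$$

By the chain rule and Lemma 7, over $K_0=\lfloor\Lambda/\epsilon^2\rfloor$ episodes,
$$2^{-m}\sum_w\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)\le K_0\epsilon^2\delta\le1/8 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So if $w$ is uniform, the first action of each of these episodes equals $w$ with probability at most $2^{-m}+1/4\le1/2$. By (10), each episode has expected regret at least $\epsilon/132$.

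**Many secrets.** Draw an independent uniform secret every $K_0$ episodes. Data from earlier batches are independent of the current secret, so the argument applies to every batch. The expected regret is at least $\epsilon K/132$. Choose
$$\epsilon=\min\Big\{1,\ \max\big\{(\Lambda/K)^{1/2},\ (\Lambda\Delta/K)^{1/3}\big\}\Big\}.$$
If $\epsilon\le(\Lambda/K)^{1/2}$, then $K_0\ge K$ and $\Delta^\star=0$. Otherwise $\epsilon^3\le\Lambda\Delta/K$, and there are at most $K/K_0\le2K\epsilon^2/\Lambda$ changes of secret. Each costs at most $\epsilon/4$, so $\Delta^\star\le\Delta$.

Every realization of the secrets and seeds is therefore admissible, and at least one has
$$\mathrm{Regret}(K)\ge\frac{\epsilon K}{132}\ge\frac1{264}\min\Big\{K,\ \Lambda^{1/3}\big(\sqrt K+\Delta^{1/3}K^{2/3}\big)\Big\}.\qquad∎$$
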